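# Active Sampling Breaks the Quadratic Degree Barrier in Efficient Learning of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selecting a Gaussian graphical model is expensive when every scalar measurement must be paid for. For $p$ variables and maximum degree $d$, polynomial-time passive algorithms are believed to need about $pd^2$ scalar samples, even if the graph is one clique and isolated vertices. We give a polynomial-time active algorithm that avoids this barrier under the assumptions of Zahin and Dasarathy. Fix their edge-strength and variance parameters. On a sparse graph where only $h\le p^{1/3}$ vertices lie in or next to the high-degree part, our algorithm uses $\tilde O(p\sqrt{hd})$ scalar samples. For $h=O(d)$ it uses $\tilde O(pd)$ samples and $\tilde O(p^2d)$ operations, and we prove that every adaptive algorithm needs $\Omega(pd)$ samples. This lower bound also shows that the local-degree sample bound stated by Zahin and Dasarathy cannot hold without further assumptions.**

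***Index Terms*—Gaussian graphical models, active learning, computational–statistical gaps**

## I. Introduction

A Gaussian graphical model encodes the conditional independences of a Gaussian vector in a graph. Recovering this graph from data is the problem of graphical model selection.

A passive algorithm observes all $p$ variables in every sample. This is costly in sensor networks and biological assays. In the active model of [2], the learner chooses which variables to observe and pays for each scalar it sees. One hopes to save the most on heterogeneous graphs, where few vertices have high degree.

Zahin and Dasarathy [1] combine this model with multiplicative weights. Write $d$ for the maximum degree, $d^i_{\max}$ for the largest degree in the closed neighborhood of $i$, and $\kappa$ for the minimum normalized edge strength. Write $\gamma$ for the largest variance times the largest precision entry, and $w_{\max}$ for the largest regression coefficient. They state a running time of $O(dp^3)$ and a total sample complexity of order

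$$\frac{\gamma^2}{\kappa^4}\sum_{i=1}^p (d^i_{\max}w_{\max})^4\,\log^3\frac{pd}{\delta}. \tag{1}$$

Their argument needs a cheap way to verify a candidate neighborhood, and their assumptions do not provide one. A clique can have $\kappa=1/2$ while all its pairwise correlations have size about $1/d$. Its vertices then look isolated. Measuring all correlations to that precision costs $pd^2$ scalars, and there is evidence that no efficient passive method does much better [6].

**Contributions.** Let $h(D)$ be the number of vertices with $d^i_{\max}>D$, and put

$$\Psi(D)=\frac{\gamma^2}{\kappa^4}\,pD^2+\frac{\gamma}{\kappa^2}\bigl(p+|E|+h(D)^3\bigr)\sqrt{h(D)\,d}. \tag{2}$$

Our algorithm recovers the graph from $\tilde O(\min_D\Psi(D))$ scalar samples (Theorem 1) in $\tilde O(p\min_D\Psi(D))$ operations (Theorem 2). It is not told the function $h$, and it needs no faithfulness, incoherence or eigenvalue assumption.

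For fixed $\kappa$ and $\gamma$, the sample bound never exceeds $\tilde O(pd^2)$. It falls to $\tilde O(pd)$ when the high-degree part is small (Corollary 1). Theorem 3 shows that this is optimal up to logarithms, even with unlimited computation, and that (1) is false as stated. Thus (2) replaces (1) with a proved bound that goes below the quadratic barrier.

## II. Preliminaries

**Graph theory.** Let $G=([p],E)$ have maximum degree $d\ge1$. Vertex $i$ has neighborhood $N(i)$, degree $d(i)$, and closed neighborhood $\bar N(i)=N(i)\cup\{i\}$. Its local maximum degree is $d^i_{\max}=\max_{j\in\bar N(i)}d(j)$. Note that $h(d)=0$, and that $h(D)>d$ for $D<d$.

**Gaussian graphical models.** Let $X\sim\mathcal N(0,\Sigma)$ and $K=\Sigma^{-1}$, with $\{i,j\}\in E$ exactly when $K_{ij}\ne0$. As in [1], define

$$\kappa=\min_{\{i,j\}\in E}\frac{|K_{ij}|}{\sqrt{K_{ii}K_{jj}}},\qquad \sigma_{\max}=\max_i\Sigma_{ii},\qquad k_{\max}=\max_{i,j}|K_{ij}|.$$

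Set $\gamma=\sigma_{\max}k_{\max}$ and $\zeta=\kappa/\sqrt\gamma$. Dividing $X$ by $\sqrt{\sigma_{\max}}$, we may assume

$$\Sigma_{ii}\le1,\qquad 1\le K_{ii}\le\gamma .$$

The variable $\eta_i=(KX)_i$ satisfies $\operatorname{Cov}(\eta_i,X_k)=\mathbf 1\{i=k\}$ and $\operatorname{Cov}(\eta_i,\eta_k)=K_{ik}$. The residual of $X_i$ given all other variables is $\eta_i/K_{ii}$.

**Standard facts.** All Gaussian vectors below are centered, and sample moments are computed without centering. Let $L\ge1$.

- **(F1)** If $g$ is Gaussian with covariance $\preceq I$ and $A\succeq0$ is fixed, then $\mathbb P(g^\top Ag>5L\operatorname{tr}A)\le e^{-L}$ [16, Lemma 1].
- **(F2)** For $0<t<1$, $\mathbb P(|\chi^2_n/n-1|>t)\le2e^{-nt^2/8}$ [17, Ch. 2]. By polarization, the sample covariance of jointly Gaussian $Y,Y'$ has error at most $t\sqrt{\operatorname{Var}Y\operatorname{Var}Y'}$, except with probability $4e^{-nt^2/8}$.
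- **(F3)** From $O(r+L)$ samples of an $r$-dimensional Gaussian with covariance $S$, the sample covariance satisfies $\frac23S\preceq\hat S\preceq\frac43S$, except with probability $2e^{-L}$ [17, Ch. 6].
- **(F4)** A Gaussian sample partial correlation given $r$ variables, computed from $n$ samples, is distributed as an ordinary sample correlation from $n-r$ samples with the same population value [18, Sec. 4.3].
- **(F5)** If $S\succeq0$ has diagonal at most $2$, the Frank–Wolfe method minimizes $v^\top Sv-2b^\top v$ over $\|v\|_1\le\lambda$ to accuracy $\epsilon$ in $O(\lambda^2/\epsilon)$ iterations [19]. Each iteration takes $O(p)$ operations.

The notation $\tilde O$ hides fixed powers of $\log(p\gamma/(\kappa\delta))$, where $\delta\le1/2$ is the allowed error probability.

## III. Related Work

Active graphical model selection was studied in [2] and [3]. The algorithms of [2] use $O(\sum_i d^i_{\max}\log p)$ scalars, but require strong faithfulness or the conditions needed by the Lasso. Scarlett and Cevher [4] prove active lower bounds using clique ensembles related to those of [12]. In their degree-dependent bounds, a constant fraction of the vertices have high degree. Our Theorem 3 needs only $O(d)$ such vertices.

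Among passive methods, exhaustive search needs $O(d\kappa^{-2}\log p)$ full samples and time $p^{O(d)}$ [7]. Efficient methods are analyzed through $\ell_1$ norms of $K$ [5], [8], bounded spectra [9], or walk-summability [10]. To our knowledge, no efficient method is guaranteed to use $o(d^2)$ full samples under the assumptions above. Kelner, Koehler, Meka and Rohatgi [6] show, under a low-degree hypothesis, that efficient passive algorithms need $d^{2-\epsilon}\log p$ full samples even for constant $\kappa$.

The closest earlier idea is due to Castro, Lugosi and Savalle [11]. They show that measuring fewer coordinates for longer helps to detect a positively correlated set among independent variables. We start from that idea. The new step is to grow a small detected part of the high-degree set into all of it, in a general model.

Our proof also uses Horvitz–Thompson weighting [13], the perceptron norm bound [14], and a sequential selection argument in the spirit of Kleitman and Winston [15]. The initial regression step is standard, and similar arguments appear in [5] and [10].

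## IV. Problem Setup

An active algorithm repeatedly chooses a set $S\subseteq[p]$, based on what it has seen. It then receives an independent copy of $X_S$ at cost $|S|$.

**Definition 1 (Total Sample Complexity [2]).** *An algorithm has total sample complexity at most $n$ at confidence level $\delta$ if, with a budget of $n$ scalars, it outputs $E$ with probability at least $1-\delta$.*

**Problem Statement.** Given $\kappa,\sigma_{\max},k_{\max},d$ and $\delta$, recover $E$ with small total sample complexity and few arithmetic operations.

## V. Algorithm

The framework takes a degree threshold $D\ge1$ and a guess $h\ge d$ for $h(D)$. Call a vertex a *hub* if its degree exceeds $D$. Let $H$ be the set of hubs and let $\bar H=\bigcup_{j\in H}\bar N(j)$, so that $|\bar H|=h(D)$.

We first compute a list $\hat N(i)$ of at most $D$ candidate neighbors for each $i$. It will be correct unless $i$ is a hub. The task is then to find the hubs.

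To do so, we measure a random fraction $\alpha$ of the vertices about $T/\alpha$ times, for several values of $\alpha$. Small values of $\alpha$ expose a few hubs. From these we learn tests that expose other hubs with fewer samples, and hence at larger $\alpha$.

For large absolute constants $C_0$ and $C_1$, set

$$L=\lceil C_0\log(p/\delta)\rceil,\qquad T=C_1L\sqrt{hd}/\zeta^2,\qquad \theta_\alpha=\alpha/T .$$

The *levels* are $1$ together with those of $1/2,1/4,\dots$ that are at least $2L/d$. There are at most $L$ levels, and each is at least $1/d$.

**Candidate neighborhoods.** PRUNE$(i,A)$ takes at least $|A|+800L/\kappa^2$ fresh samples of $X_{A\cup\{i\}}$. It returns those $k\in A$ whose sample partial correlation with $i$, given $A\setminus\{k\}$, has magnitude at least $\kappa/2$.

> **Subroutine 1: LISTS**
>
> 1. Put $t=\kappa^2/(100\gamma D)$ and take $\lceil8L/t^2\rceil$ full samples.
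> 2. For each $i$, minimize the sample mean of $(X_i-v\cdot X_{-i})^2$ over $\|v\|_1\le\sqrt\gamma D$, to accuracy $tD$. Let $A_i=\{k:|v_k|\ge\zeta/2\}$.
> 3. Using one new batch of full samples, set $\hat N(i)=$ PRUNE$(i,A_i)$ for all $i$. Replace any list longer than $D$ by $\emptyset$.

We say that $l$ *lists* $j$ if $j\in\hat N(l)$, and that $l$ *misses* $j$ if $j\in N(l)\setminus\hat N(l)$. Define the unit-variance residual

$$R_l=\frac{X_l-\mathbb E[X_l\mid X_{\hat N(l)}]}{\sigma_l},\qquad \sigma_l^2=\operatorname{Var}(X_l\mid X_{\hat N(l)}).$$

**Definition 2 (Tests).** *A test is a pair $(Z,Q)$. Here $Z$ is a known linear image of $X_W$ for a support set $W$, with $\operatorname{Cov}Z\preceq I$, and $Q\succeq0$ has $\|Q\|_F\le1$. Put $u_l=\operatorname{Cov}(Z,R_l)$. The signal of the test at $l\notin W$ is $u_l^\top Qu_l$. For $l\in W$ the test is not applied, and its signal is defined to be zero. The coordinate test $k$ is $(X_k,1)$.*

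To *estimate $u_l$ with accuracy $\varepsilon\le1$*, take $n=D+\lceil500L/\varepsilon\rceil$ samples. Let $\mathbf Z$ be the data matrix of $Z$. Let $\mathbf r$ be the least-squares residual vector of $X_l$ on $X_{\hat N(l)}$, and let $n'=n-|\hat N(l)|$. Return

$$\hat u_l=\mathbf Z^\top\mathbf r\big/\bigl(\sqrt{n'}\,\|\mathbf r\|\bigr).$$

**Screening.** SCREEN$(S,\mathcal T,\theta)$ takes two independent batches on $S$, the lists of its members, and the supports of the tests in $\mathcal T$. These give two estimates $\hat u_l,\hat u_l'$ of accuracy $\theta$ for each test. It flags $l\in S$ if some test has $\hat u_l^\top Q\hat u_l'\ge\theta/2$.

The algorithm keeps a library $\mathcal T_\alpha$ of tests for each level, and three sets of vertices:

- $F$ is the set of vertices flagged so far.
- The *pool* $P$ consists of $F$ and all vertices that list a member of $F$.
- $U$ is the set of vertices listed by more than $2D$ vertices.

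> **Subroutine 2: SWEEP**
>
> 1. Give each vertex $l$ an independent uniform rank $\xi_l\in[0,1]$.
> 2. For each level $\alpha$, run SCREEN$(\{l:\xi_l\le\alpha\}\cup P\cup U,\ \mathcal T_\alpha,\ \theta_\alpha)$.
> 3. After all levels are done, update $F$ and $P$.
> 4. Abort if $|\{l\in P:\xi_l\le\alpha\}|>3\alpha h$ for some level $\alpha$.

> **Subroutine 3: TRAIN$(\alpha,Z,\xi')$**
>
> 1. Put $r=\dim Z$, $\theta=\theta_{2\alpha}$, $\nu=8\theta(3\alpha h+r)$ and $Q=0$.
> 2. Go through the vertices $l\in F$ with $\xi'_l\le\alpha$ in order of index. For each, estimate $u_l$ with accuracy $\theta/\sqrt r$ from its own fresh batch. If $\|\hat u_l\|^2\le2\theta\sqrt r$ and $\hat u_l^\top Q\hat u_l\le2\theta\nu$, add $\hat u_l\hat u_l^\top$ to $Q$.
> 3. Add the tests $(Z,I/\sqrt r)$ and $(Z,Q/\nu)$ to $\mathcal T_{2\alpha}$.

> **Algorithm 1: Active learning with parameters $(D,h)$**
>
> 1. Run LISTS. If $D\ge d$, return the lists.
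> 2. Let $F$ be the set flagged by SCREEN$([p],\text{ all coordinate tests},(\zeta/4D)^2)$.
> 3. For each level $\alpha$, put each coordinate test in $\mathcal T_\alpha$ independently with probability $\alpha$.
> 4. Repeat the following *round* $16L+2$ times.
>    - (a) Run SWEEP, with ranks $\xi$. For each level $\beta$, let $W_\beta=\{k\in P:\xi_k\le\beta\}$. Estimate the covariance $\hat S$ of $X_{W_\beta}$ as in (F3), factor $\frac32\hat S=MM^\top$, and set $Z_\beta=M^{-1}X_{W_\beta}$.
>    - (b) Run SWEEP again, with new ranks $\xi'$.
>    - (c) Run TRAIN$(\alpha,Z_\beta,\xi')$ for all levels $\alpha<1$ and $\beta$ with $W_\beta\ne\emptyset$.
> 5. Using one batch on $P$, replace $\hat N(j)$ by PRUNE$(j,P\setminus\{j\})$ for each $j\in F$. Return the lists.

**Choosing the parameters.** The *full algorithm* tries budgets $B=2,4,8,\dots$. For each $B$, it runs Algorithm 1 afresh for every $D\in\{1,2,4,\dots\}$ below $2d$ and every $h\in\{d,2d,4d,\dots\}$ below $2p$. Each run uses confidence level $\delta/(4p^2B)$. A run is abandoned if it would exceed $B$ scalars or $pB$ operations. The first run that finishes without aborting gives the output.

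## VI. Theoretical Guarantees

**Theorem 1 (Sample Complexity).** *For every Gaussian graphical model with parameters $(\kappa,\sigma_{\max},k_{\max},d)$, the full algorithm has total sample complexity*

$$\tilde O\Bigl(\min_{1\le D\le d}\Psi(D)\Bigr)$$

*at confidence level $\delta$, where $\Psi$ is defined in (2).*

We first analyze one run of Algorithm 1. Below, "w.h.p." refers to events that each fail with probability $O(e^{-L})$, given that all earlier such events hold. A run involves $O(p^2L^5)$ of them. For large $C_0$, they therefore all hold with probability at least $1-\delta$. In particular, (F3) gives $\frac12I\preceq\operatorname{Cov}Z_\beta\preceq I$ w.h.p.

**Lemma 1.** *W.h.p., PRUNE$(i,A)$ returns $N(i)$ when $N(i)\subseteq A\subseteq[p]\setminus\{i\}$. W.h.p., LISTS returns $\hat N(i)=N(i)$ for all $i\notin H$.*

*Proof.* The precision matrix $K'$ of $X_{A\cup\{i\}}$ is a Schur complement of $K$. Since $N(i)\subseteq A$, its row $i$ agrees with that of $K$, and $K'_{kk}\le K_{kk}$. The population partial correlations are thus zero at non-neighbors and at least $\kappa$ in magnitude at neighbors. By (F4), and (F2) with $t=\kappa/10$, each is estimated within $2t/(1-t)<\kappa/2$.

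For LISTS, apply (F2) to all pairs among the $X_k$ and $\eta_k$. Write $\hat{\mathbb E}$ for a sample mean. For $i\notin H$, the true coefficients $w_k=-K_{ik}/K_{ii}$ satisfy $\|w\|_1\le\sqrt\gamma D$. Put $\Delta=v-w$. Comparing the objective at $v$ and at $w$ gives

$$\hat{\mathbb E}(\Delta\cdot X_{-i})^2\le 2t\|\Delta\|_1K_{ii}^{-1/2}+tD\le5t\gamma D/K_{ii}.$$

We also have $|\hat{\mathbb E}[\eta_k\,\Delta\cdot X_{-i}]-\Delta_k|\le t\sqrt{K_{kk}}\|\Delta\|_1$ and $\hat{\mathbb E}\eta_k^2\le2K_{kk}$. By Cauchy–Schwarz,

$$|\Delta_k|\le\bigl(\sqrt{10t\gamma D}+2t\gamma D\bigr)\sqrt{K_{kk}/K_{ii}}\le\tfrac\kappa2\sqrt{K_{kk}/K_{ii}}.$$

A neighbor has $|w_k|\ge\kappa\sqrt{K_{kk}/K_{ii}}$, so $|v_k|\ge\zeta/2$. Hence $N(i)\subseteq A_i$, and the first claim applies. □

**Lemma 2.** *(a) An estimate of accuracy $\varepsilon$ has the form $\hat u_l=su_l+e$. W.h.p. $0.9\le s\le1.1$. For any $A\succeq0$ independent of the batch, w.h.p. $e^\top Ae\le\varepsilon\operatorname{tr}(A)/100$.*

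*(b) W.h.p., SCREEN$(S,\mathcal T,\theta)$ flags every $l\in S$ at which some test has signal at least $\theta$. It flags no $l$ at which all signals are zero.*

*Proof.* Write $Z=\Gamma X_{\hat N(l)}+u_lR_l+\Xi$, where $\Xi$ is independent of $(X_{\hat N(l)},R_l)$ and $\operatorname{Cov}\Xi\preceq I$. The vector $\mathbf r$ is orthogonal to the data of $X_{\hat N(l)}$. Hence $\hat u_l=su_l+g/\sqrt{n'}$, where $n's^2\sim\chi^2_{n'}$ and $g$ is distributed as $\Xi$. Part (a) follows from (F1) and (F2).

For (b), let $\mu=u_l^\top Qu_l$, so that $\|Qu_l\|^2\le\mu$. Apply (a) with $A=Qu_lu_l^\top Q$ to both errors $e$ and $e'$. Apply it also with $A=Q^2$ to $e$, and with $A=Qee^\top Q$ to $e'$. This gives

$$|\hat u_l^\top Q\hat u_l'-ss'\mu|\le0.22\sqrt{\mu\theta}+0.01\,\theta.$$

The statistic is therefore at least $0.58\,\theta$ if $\mu\ge\theta$, and at most $0.01\,\theta$ if $\mu=0$. □

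If $l\notin H$, then $R_l$ is a multiple of $\eta_l$, so all its signals vanish. Also, a non-hub lists only its neighbors. Thus at all times

$$F\subseteq H,\qquad P\subseteq\bar H. \tag{3}$$

Every hub misses a neighbor. The next lemma shows that a missed edge forces correlation with the residual. Put $\rho_{lk}=\operatorname{Cov}(R_l,X_k)$.

**Lemma 3.** *Suppose $l$ misses $j$, and let $a_k=K_{jk}/\sqrt{K_{jj}}$. Then $|a_k|\le\sqrt\gamma$, $\operatorname{Var}(a\cdot X)=1$, and*

$$\Bigl|\sum_{k\ne l}a_k\rho_{lk}\Bigr|\ge\kappa. \tag{4}$$

*Moreover, $\sum_{k\in A}|\rho_{lk}|\ge\zeta$ holds for $A=\bar N(j)\setminus\{l\}$ and for $A=N(l)$.*

*Proof.* The first two claims follow from $K_{jk}^2\le K_{jj}K_{kk}$ and $a\cdot X=\eta_j/\sqrt{K_{jj}}$. The residual $R_l$ does not involve $X_j$, so it is uncorrelated with $a\cdot X$. Since $\rho_{ll}=\sigma_l$, the sum in (4) equals $-a_l\sigma_l$. Now $\sigma_l\ge K_{ll}^{-1/2}$ gives (4), and hence the claim for the first set $A$.

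For the second set, let $c=1/(\sigma_l\sqrt{K_{ll}})$ be the correlation of $R_l$ and $\eta_l$. Expand their covariance and use $\rho_{lk}=0$ for $k\in\hat N(l)$. This gives

$$\Bigl|\sum_{k\in N(l)\setminus\hat N(l)}\frac{K_{lk}}{\sqrt{K_{ll}}}\rho_{lk}\Bigr|=\frac1c-c\ge1-c^2.$$

For each $k$ in this sum, $\eta_k$ is uncorrelated with $R_l$. Bessel's inequality applied to $\eta_l$ gives $K_{lk}^2/(K_{ll}K_{kk})\le1-c^2$. So each coefficient has magnitude at most $\sqrt{\gamma(1-c^2)}$, and $1-c^2\ge\kappa^2$. The claim follows. □

Define the *rate* $\pi_l$ as the largest level $\alpha$ such that some test in $\mathcal T_\alpha$ has signal at least $\theta_\alpha$ at $l$. Set $\pi_l=0$ if there is no such level. Rates are used only in the analysis, and they never decrease.

By Lemma 2, a sweep flags every $l$ with $\xi_l\le\pi_l$. It also flags every member of $P\cup U$ that has positive rate.

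**Lemma 4.** *W.h.p. the following hold from Step 3 onward.*

*(a) If $\pi_l<\alpha$ for a level $\alpha$, then*
$$\sum_{k\ne l:\ \rho_{lk}^2\ge\theta_\alpha}|\rho_{lk}|\le4\sqrt{Ld/T}.$$

*(b) If $l$ misses $j$, then $\pi_l\ge\min\{1,2L/d(j)\}$.*

*Proof.* Suppose more than $L/\alpha'$ vertices $k\ne l$ have $\rho_{lk}^2\ge\theta_{\alpha'}$. Then w.h.p. one of their coordinate tests lies in $\mathcal T_{\alpha'}$.

So if $\pi_l<\alpha$, there are at most $L/\alpha'$ such vertices for each level $\alpha'\ge\alpha$. There are none for $\alpha'=1$, because $\mathcal T_1$ contains every coordinate test. The sum in (a) is thus empty if $\alpha=1$. Otherwise $\alpha\ge2L/d$, and the sum is at most

$$\sum_{\alpha\le\alpha'<1}\frac L{\alpha'}\sqrt{\frac{2\alpha'}T}\le\frac{5L}{\sqrt{\alpha T}}\le4\sqrt{Ld/T}.$$

For (b), let $\alpha$ be the smallest level that is at least $\min\{1,2L/d(j)\}$. Then $\alpha\le4L/d(j)$. If $\pi_l<\alpha$, part (a) gives

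$$\sum_{k\in\bar N(j)\setminus\{l\}}|\rho_{lk}|\le d(j)\sqrt{\alpha/T}+4\sqrt{Ld/T}\le6\sqrt{Ld/T}\le6\zeta/\sqrt{C_1}.$$

For $C_1>36$ this contradicts Lemma 3. □

The next lemma shows that the vertices on which the new tests fail have nearly orthogonal vectors $u_l$. Rates refer to the start of the round.

**Lemma 5.** *Consider TRAIN$(\alpha,Z_\beta,\xi')$ in a round that does not abort. Then $\|Q\|_F\le\nu$. Let $\mathcal B$ be the set of vertices $l\notin W_\beta$ with $\pi_l=\alpha$ at which both new tests have signal below $\theta=\theta_{2\alpha}$. W.h.p., every $l\in\mathcal B$ satisfies*

$$\sum_{k\in\mathcal B}\langle u_l,u_k\rangle^2\le150\,L\,\theta^2h\,(1+\beta/\alpha).$$

*Proof.* At most $3\alpha h$ vertices are processed, and $r\le3\beta h$. Each update increases $\|Q\|_F^2$ by at most $4\theta\nu+4\theta^2r$. Hence $\|Q\|_F^2\le3\alpha h(4\theta\nu+4\theta^2r)\le\nu^2$ throughout.

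Let $Q^{(k)}$ be the matrix just before index $k$ is reached. Call $k$ *eligible* if

$$\pi_k=\alpha,\qquad\|u_k\|^2\le\theta\sqrt r,\qquad u_k^\top Q^{(k)}u_k\le\theta\nu.$$

Since $Q^{(k)}\preceq Q$, every member of $\mathcal B$ is eligible.

Fix any $l$ with $\|u_l\|^2\le\theta\sqrt r$. Put $y_k=\langle u_l,u_k\rangle^2$ for eligible $k$, and $y_k=0$ otherwise. Then $0\le y_k\le\theta^2r$. Let $J_k=\mathbf 1\{\xi'_k\le\alpha\}$.

*Step 1: the sampled vertices represent all eligible ones.* Regard all batches in Steps 4(b) and 4(c) as full vectors drawn in advance, with a training batch for every vertex. Condition on these and on everything before Step 4(b). For this step, let the process continue even if the sweep aborts.

Whether a vertex is flagged now depends only on its own rank. So $y_k$ is a function of $\xi'_1,\dots,\xi'_{k-1}$. For $0\le z\le1$ we have $\mathbb Ee^{-J_kz}\le e^{-\alpha z/2}$. The partial products of $\exp\bigl((\alpha/2-J_k)y_k/(\theta^2r)\bigr)$ therefore form a supermartingale. By Markov's inequality, w.h.p.

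$$\alpha\sum_ky_k\le2\sum_kJ_ky_k+2L\theta^2r. \tag{5}$$

*Step 2: sampled eligible vertices enter $Q$.* An eligible $k$ with $J_k=1$ is flagged in Step 4(b), so it is processed. Apply Lemma 2(a) to its batch with $A=I$, $A=Q^{(k)}$ and $A=u_lu_l^\top$. Since $\operatorname{tr}Q^{(k)}\le\sqrt r\,\nu$, w.h.p.

$$\|e\|^2\le\frac{\theta\sqrt r}{100},\qquad e^\top Q^{(k)}e\le\frac{\theta\nu}{100},\qquad\langle u_l,e\rangle^2\le\frac{\theta^2}{100}.$$

Thus $\hat u_k$ meets both conditions for an update, and $y_k\le3\langle u_l,\hat u_k\rangle^2+\theta^2$.

If $l\in\mathcal B$, then $u_l^\top Qu_l<\theta\nu$, so $\sum_kJ_ky_k\le3\theta\nu+3\alpha h\theta^2$. Substituting into (5) gives

$$\alpha\sum_ky_k\le\theta^2(150\alpha h+50Lr)\le150L\theta^2h(\alpha+\beta).\qquad\square$$

The undiscovered neighbors of a flagged vertex all correlate with one variable that we can observe. By Lemma 5, they cannot all keep their rates. We measure the resulting progress with a potential.

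**Lemma 6.** *Let $j\in F$ at the start of a round, and put*
$$\Phi=\sum_{l\in N(j)\setminus P}1/\pi_l.$$
*There is an event determined by the ranks $\xi$, of conditional probability at least $1/2$, on which the round either aborts or reduces $\Phi$ to at most $3\Phi/4$. This assumes that the w.h.p. events above hold.*

*Proof.* Let $V=N(j)\setminus P$. Assume $V\ne\emptyset$, so that $\Phi\ge1$. Each $l\in V$ misses $j$, since otherwise it would lie in $P$. By Lemma 4(b), its rate is at least the lowest level $\alpha_{\min}$. So $\Phi\le d/\alpha_{\min}$.

Let $\beta$ be the smallest level that is at least $\min\{1,(d+1)/\Phi\}$. Then $\beta\Phi\le4d$. Set $q_k=\min\{\beta,\pi_k\}$ for $k\in V$, and $q_k=\beta$ for the other $k\in\bar N(j)$. Treating $\beta=1$ and $\beta<1$ separately gives

$$\sum_{k\in\bar N(j)}(1/q_k-1)\le2\Phi. \tag{6}$$

*Step 1: a common direction.* Let $I_k=\mathbf 1\{\xi_k\le q_k\}$, take $a$ from Lemma 3, and define

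$$Y=\sum_{k\in\bar N(j)}\frac{I_k}{q_k}a_kX_k,\qquad c_l=\sum_{k\in\bar N(j)\setminus\{l\}}\frac{I_k}{q_k}a_k\rho_{lk}.$$

Every $k$ with $I_k=1$ belongs to $W_\beta$. Hence $Y=v\cdot Z_\beta$ for some $v$ with $\|v\|^2\le2\operatorname{Var}Y$, where the variance is taken with the ranks fixed. By (6),

$$\mathbb E_\xi\operatorname{Var}Y=1+\sum_ka_k^2\Sigma_{kk}(1/q_k-1)\le3\gamma\Phi.$$

Give each $l\in V$ the weight $1/\pi_l$. The vertices with $\pi_l\Phi>8d$ have total weight at most $\Phi/8$. Those with $\pi_l=1$ join $P$ in Step 4(a). Call all remaining vertices of $V$ *slow*.

For a slow $l$, (4) gives $|\mathbb E_\xi c_l|\ge\kappa$. Split $c_l$ according to whether $\rho_{lk}^2\ge\theta_{2\pi_l}$. Bound the large terms by Lemma 4(a), and the small terms by their variance and (6):

$$\mathbb E_\xi|c_l-\mathbb E_\xi c_l|\le8\sqrt{\gamma Ld/T}+\sqrt{4\gamma\pi_l\Phi/T}\le14\kappa/\sqrt{C_1}.$$

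For large $C_1$, this gives $\mathbb P(|c_l|<\kappa/2)\le1/32$. By Markov's inequality, with probability at least $1/2$ both of the following hold:

- $\operatorname{Var}Y\le12\gamma\Phi$.
- The slow vertices with $|c_l|<\kappa/2$ have total weight at most $\Phi/8$.

This is the event in the statement. Assume that it occurs and that the round does not abort.

*Step 2: few vertices keep their rates.* Let $V_\alpha$ be the set of slow vertices of rate $\alpha$ that have $|c_l|\ge\kappa/2$ and end the round outside $P$ with rate still $\alpha$. Put $b_\alpha=|V_\alpha|$.

Each $l\in V_\alpha$ has $I_l=0$, so $\langle u_l,v\rangle=\operatorname{Cov}(R_l,Y)=c_l$. Since $\|v\|^2\le24\gamma\Phi$, the matrix $\sum_{l\in V_\alpha}u_lu_l^\top$ has an eigenvalue of at least $b_\alpha\zeta^2/(96\Phi)$. Also, $V_\alpha$ lies in the set $\mathcal B$ of Lemma 5. Comparing this eigenvalue with the Frobenius norm gives

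$$\Bigl(\frac{b_\alpha\zeta^2}{96\Phi}\Bigr)^2\le\sum_{l,k\in V_\alpha}\langle u_l,u_k\rangle^2\le\frac{600L\alpha^2h}{T^2}\,b_\alpha(1+\beta/\alpha).$$

Now $\sum_\alpha b_\alpha(1+\beta/\alpha)\le d+\beta\Phi\le5d$. Cauchy–Schwarz over the at most $L$ levels gives, for large $C_1$,

$$\sum_\alpha\frac{b_\alpha}{\alpha\Phi}\le\frac{96\sqrt{3000}\;L\sqrt{hd}}{\zeta^2T}=\frac{96\sqrt{3000}}{C_1}\le\frac14 .$$

So the vertices that neither join $P$ nor increase their rate have weight at most $\Phi/8+\Phi/8+\Phi/4=\Phi/2$. The contribution of every other vertex is at least halved. □

*Proof of Theorem 1.* We prove three claims.

*Claim 1: for any $D\ge1$ and $h\ge d$, a run that does not abort is correct w.h.p.*

If $D\ge d$, this is Lemma 1. Otherwise fix $j\in F$. Its potential $\Phi$ is at most $d^2$ and never increases. By Azuma's inequality, the event of Lemma 6 occurs w.h.p. in at least $L$ of the next $8L$ rounds. Then $\Phi\le(3/4)^Ld^2<1$, which means that $N(j)\subseteq P$.

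After round 1, every hub $j$ is flagged or has a flagged neighbor. There are three cases.

- If $d(j)\le4D$, Lemma 3 gives $|\rho_{jk}|\ge\zeta/4D$ for some $k\neq j$. So $j$ is flagged in Step 2.
- If $j\in U$, then $j$ is flagged in the first sweep, because its rate is positive by Lemma 4(b).
- Otherwise, at least $d(j)/2$ neighbors miss $j$. Each has rate at least $\min\{1,2L/d(j)\}$, so w.h.p. one of them is flagged in the first sweep.

After $8L$ more rounds we have $H\subseteq P$. The next round then gives $F=H$. The last $8L$ rounds give $P=\bar H$. By Lemma 1, Step 5 finds the neighborhoods of the hubs. All other lists were already correct.

*Claim 2: if $D<d$ and $h\ge h(D)$, then w.h.p. the run does not abort and uses*

$$\tilde O\bigl(\gamma^2\kappa^{-4}pD^2+(p+|E|+h^3)\,T\bigr)\ \text{scalars}. \tag{7}$$

By (3), the count in the abort rule is dominated by a binomial variable of mean at most $\alpha h$. For $\alpha=1$ the count is at most $h$. For $\alpha<1$ we have $\alpha h\ge2L$, so by the Chernoff bound it is at most $3\alpha h$ w.h.p.

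Since $|A_i|\le2\gamma D/\kappa$, Steps 1 and 2 cost $O(\gamma^2\kappa^{-4}pD^2L)$.

A non-hub in $U$ is listed by more than $D$ hubs, and the lists of the hubs have total length at most $Dh$. So $|U|\le2h$. Also, $|\hat N(l)|\le\min\{D,d(l)\}$ for all $l$. By Bernstein's inequality, a sweep at level $\alpha$ therefore measures $O(\alpha(p+|E|)+Dh+DL)$ variables w.h.p. It does so $O(LT/\alpha)$ times. As $D<d\le h$ and $1/\alpha\le d$, this costs $\tilde O((p+|E|+h^3)T)$.

A call of TRAIN uses at most $3\alpha h$ batches. Each has $O(L\sqrt h\,T/\alpha)$ samples of $O(h)$ variables, for a total of $O(Lh^{5/2}T)$. Forming one $Z_\beta$, or running Step 5, costs $O(h(h+L/\kappa^2))$. There are $O(L^3)$ calls in all, which proves (7).

*Claim 3: the search over parameters costs only logarithmic factors.*

The failure probabilities of all runs sum to at most $\delta$. Let $D$ minimize $\Psi$, and round it up to a power of two $D'$. If $D'\ge d$, the run stops after Step 1 and costs $\tilde O(\Psi(D))$. Otherwise the search includes a guess $h$ with $h(D')\le h(D)\le h<2h(D)$. For this pair, (7) is $\tilde O(\Psi(D))$.

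The proof of Theorem 2 below shows that this run takes $\tilde O(p\Psi(D))$ operations. So it finishes within some budget $B=\tilde O(\Psi(D))$. Each budget has $O(\log^2p)$ runs, and by Claim 1 any earlier output is also correct. □

**Theorem 2 (Computational Complexity).** *With probability at least $1-\delta$, the full algorithm recovers $G$ in $\tilde O(p\min_D\Psi(D))$ operations.*

*Proof.* Every run with budget $B$ is stopped after $pB$ operations. So it suffices to bound the work of the run chosen in Claim 3.

The Gram matrix of a batch costs at most $O(p)$ operations per scalar observed. All other quantities are computed from Gram matrices.

- By (F5), each regression in LISTS takes $O(\gamma^2D^2/\kappa^2)$ iterations of cost $O(p)$.
- Pruning $A_i$ costs $O(|A_i|^3)=O(p\gamma^2D^2/\kappa^2)$.
- One least-squares residual and its covariances with all measured variables cost $O(D^3+Dp)=O(pD^2)$. At most $\tilde O(p)$ of these are computed.
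- Applying a learned test to a vertex, or making a training update, costs $O(h^2)$. This happens $\tilde O(p)$ times.
- Forming each $Z_\beta$ costs $O(h^3)$, as does Step 5.

The sum is $\tilde O(p\Psi(D))$. □

**Corollary 1.** *Fix $\kappa$ and $\gamma$. Suppose that $|E|=O(p)$, that $d^3\le p$, and that only $O(d)$ vertices have $d^i_{\max}>\sqrt d$. Then $G$ can be recovered from $\tilde O(pd)$ scalars in $\tilde O(p^2d)$ operations.*

*Proof.* Take $D=\lceil\sqrt d\rceil$ in Theorems 1 and 2. □

**Theorem 3 (Lower Bound).** *Let $d$ be sufficiently large and $p\ge(d+1)^4$. There is a family of models that share the parameters*
$$\kappa=w_{\max}=1/2,\qquad\sigma_{\max}=1,\qquad k_{\max}<2,$$
*each consisting of one or two $(d+1)$-cliques and isolated vertices, with the following property. Every active algorithm with a budget of $pd/100$ scalars errs with probability more than $1/3$ on some member of the family.*

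*Proof.* Put $m=d+1$. Give each clique unit variances and pairwise correlations $-1/m$. Its precision matrix is $\frac m{m+1}(I+\mathbf 1\mathbf 1^\top)$, which has the stated parameters.

Under $\mathbb P_0$ there is one fixed clique, and the other variables are independent standard normals. From these other vertices form $m$ disjoint groups of size $q=\lfloor p/m\rfloor-1\ge p/(2m)$. Let $C$ contain one uniformly random vertex from each group. Under $\mathbb P_C$, the set $C$ is a second clique.

Let $S_1,S_2,\dots$ be the queries and put $M=m^2/2$. Call query $t$ *active for $C$* if $\sum_{s\le t}|S_s\cap C|\le M$. Let $\Lambda_C$ be the product of the likelihood ratios of $\mathbb P_C$ to $\mathbb P_0$ over the active queries. Then $\mathbb E_0\Lambda_C=1$. The measure $\Lambda_C\mathbb P_0$ agrees with $\mathbb P_C$ on the event that all queries are active.

*Step 1: a second moment bound.* Suppose query $t$ is active for both $C$ and $C'$, and let $o_t=|S_t\cap C\cap C'|$. Integrating out the unshared coordinates shows that the product of the two likelihood ratios has conditional mean $\prod_x(1-x^2)^{-1/2}$. Here $1+x$ ranges over the eigenvalues of the covariance of $o_t$ clique vertices.

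For $o_t\ge1$, one value of $x$ is $-(o_t-1)/m$ and the other $o_t-1$ values are $1/m$. For $m\ge4$ and $|x|\le1-1/m$, we have $-\frac12\log(1-x^2)\le x^2\log m$. So the conditional mean is at most $m^{o_t(o_t-1)/m^2}$.

If $C\cap C'\ne\emptyset$, the sum of $o_t(o_t-1)$ over these queries is at most $(|C\cap C'|-1)M$. All other queries contribute conditional mean one. Hence

$$\mathbb E_0[\Lambda_C\Lambda_{C'}]\le m^{(|C\cap C'|-1)/2}.$$

Let $\bar\Lambda_i$ be the average of $\Lambda_C$ over the sets $C$ containing $i$. It follows that

$$\mathbb E_0(\bar\Lambda_i-1)^2\le(1+\sqrt m/q)^{m-1}-1\le4m^{-3/2}=:\chi .$$

*Step 2: the algorithm rarely concentrates on $C$.* Let $f_i$ be the minimum of $M$ and the number of queries containing $i$. By Cauchy–Schwarz,

$$\mathbb E_0[\bar\Lambda_if_i]\le\mathbb E_0f_i+\sqrt{\chi M\,\mathbb E_0f_i}\le2\,\mathbb E_0f_i+\chi M .$$

If some query is inactive, then $\sum_{i\in C}f_i\ge M$. Under $\Lambda_C\mathbb P_0$, averaged over $C$, this has probability at most

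$$\frac1{qM}\sum_i\mathbb E_0[\bar\Lambda_if_i]\le\frac{2pd}{100\,qM}+m\chi\le0.08+\frac4{\sqrt m}.$$

*Step 3: conclusion.* Let $A$ be the event that the output is the graph of $\mathbb P_0$, and suppose $\mathbb P_0(A)\ge2/3$. The average of $\Lambda_C$ is an average of the $\bar\Lambda_i$. So, for large $m$,

$$\mathbb E_C\,\mathbb P_C(A)\ge\frac23-\sqrt\chi-0.08-\frac4{\sqrt m}>\frac13 .$$

Under every $\mathbb P_C$, the event $A$ is an error. □

**Comparison with Active Algorithms.** On the family of Theorem 3, expression (1) is $O((p+d^5)\log^3p)$, even if isolated vertices are counted as having degree one. For $d\approx p^{1/5}$ this is far below $pd/100$. So no algorithm attains (1) under the assumptions stated in [1].

The same family satisfies the hypotheses of Corollary 1. The sample complexity in that corollary is therefore optimal up to logarithms. Its running time improves on the $O(dp^3)$ of [1] by a factor of $p$, again up to logarithms.

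**Comparison with Passive Algorithms.** Fix $\kappa$ and $\gamma$, and let $|E|=O(p)$. Theorem 1 improves on $\tilde O(pd^2)$ by a power of $d$ whenever some $D\le d^{1-\epsilon}$ has $h(D)\le\min\{d^{3-\epsilon},p^{1/3}\}$.

The hard instance of [6] is a single hidden clique, given by a sparse negative spike in the covariance. Corollary 1 covers such cliques when $\kappa$ and $\gamma$ are constant. Under the hypothesis of [6], efficient passive algorithms need $pd^{2-\epsilon}$ scalars to find them, while our algorithm needs $\tilde O(pd)$. None of our proofs uses that hypothesis.

## VII. Conclusion

When the high-degree part of a sparse graph is small, our polynomial-time active algorithm has optimal dependence on $p$ and $d$, up to logarithms. Efficient passive algorithms are believed to lose a factor of nearly $d$ on the same models.

Two questions remain open. Our bound gives no gain over $\tilde O(pd^2)$ once the high-degree part has $d^3$ or more vertices, and we do not know whether a gain is possible there. We also have not determined the optimal dependence on $\kappa$ and $\gamma$.

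## References

[1] A. Zahin and G. Dasarathy, "Computationally efficient active learning of Gaussian graphical models."

[2] G. Dasarathy, A. Singh, M.-F. Balcan, and J. H. Park, "Active learning algorithms for graphical model selection," *AISTATS*, 2016.

[3] D. Vats, R. Nowak, and R. Baraniuk, "Active learning for undirected graphical model selection," *AISTATS*, 2014.

[4] J. Scarlett and V. Cevher, "Lower bounds on active learning for graphical model selection," *AISTATS*, 2017.

[5] A. Chaturvedi and J. Scarlett, "Learning Gaussian graphical models via multiplicative weights," *AISTATS*, 2020.

[6] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409, 2024.

[7] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," *COLT*, 2020.

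[8] T. T. Cai, W. Liu, and H. H. Zhou, "Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation," *Ann. Statist.*, vol. 44, 2016.

[9] Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou, "Asymptotic normality and optimalities in estimation of large Gaussian graphical models," *Ann. Statist.*, vol. 43, 2015.

[10] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," *NeurIPS*, 2020.

[11] R. M. Castro, G. Lugosi, and P.-A. Savalle, "Detection of correlations with adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," *ISIT*, 2010.

[13] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, vol. 47, 1952.

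[14] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Symp. Mathematical Theory of Automata*, 1962.

[15] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[16] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[17] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[18] T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.

[19] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.
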